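# When Can a Fairness Shield Be Switched Off? Energy Shields for Retrained Decision Makers

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness shield overrides some decisions of a classifier so that acceptance rates stay tolerable after a burn-in and converge to a target. If the classifier is retrained on the released decisions, every override also changes its future behaviour. We determine, up to logarithmic factors, how many overrides fairness then requires.

In our model, individuals arrive i.i.d. from finitely many types and the limit target is convex. The acceptance probabilities are bounded away from 0 and 1, and are an arbitrary Lipschitz function of the empirical distribution of all past records. We prove a **trichotomy**: the number of interventions needed by time $t$ is finite, or of order $\sqrt t$ up to logarithms, or $c^*t$ for an explicit $c^*>0$. The gap below $\sqrt t$ comes from a **switch-off theorem**: a shield with square-summable intervention rate can be turned off at a late time, with vanishing effect on every asymptotic property.

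We also construct one shield that knows the type frequencies and a smoothness bound, but not the feedback. It is safe on every run. With probability $1-\delta$, it is fair in the limit at intervention rate at most $(1+\varepsilon)c^*$. If the feedback is $C^2$ with hyperbolic equilibria, it also attains the finite and square-root regimes. Neither the factor $1+\varepsilon$ nor the hyperbolicity assumption can simply be dropped.

## 1 Introduction

Cano, Henzinger and Kueffner [1] introduced *energy shields*, which flip a decision with a probability that grows with the unfairness accumulated so far. For one or two groups and fixed decision probabilities, they prove a short-term safety guarantee and a long-term liveness guarantee, and they compute the limiting rate of interventions.

They name retraining as a reason why the decision probability may change. For that case they confine the running average to an interval, without convergence or a cost bound. Dynamic environments and more groups are left to future work.

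Retraining differs from arbitrary drift, because the shield itself writes the training data.

**Example 1.** Two equally frequent groups $A$ and $B$ apply for loans. After $t$ applications, let $d$ be the number of accepted members of $A$ minus that of $B$, divided by $t/2$. The retrained classifier accepts a member of $A$ with probability $\frac12+b+\frac\lambda2d$ and a member of $B$ with probability $\frac12-\frac\lambda2d$. Both are smoothly truncated for large $|d|$. Here $b\in[0,1/8]$ is an intrinsic bias and $\lambda\ge0$ is the strength of the feedback. We want both acceptance rates to converge to a common value in $[1/4,3/4]$.

**Temporary vs. permanent shields.** If $b=0$ and $\lambda<1$, parity sustains itself, and finitely many interventions suffice. If $b>0$, a fraction $b/2$ of all decisions must be flipped forever. If $b=0$ and $\lambda>1$, the classifier has no intrinsic bias but amplifies random disparities. The shield can then never be removed, although about $\sqrt t$ interventions by time $t$ are enough. We show that these three behaviours are the only ones in our model.

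**Known vs. unknown feedback.** The operator of a shield rarely knows how the classifier responds to its data. Finding out requires steering the running averages to other values, and liveness demands that this exploration die out. We show what a shield can and cannot achieve under this restriction.

**Contributions.** All results concern the model of Section 3: i.i.d. arrivals of finitely many types, Lipschitz retraining on the whole history, acceptance probabilities bounded away from 0 and 1, and a convex limit target. Let $\nu_t$ be the fraction of the first $t$ decisions that were flipped.

1. **Switch-off theorem** (Theorem 1). A shield with $\sum_t\nu_t^2<\infty$ can be turned off at a late time with vanishing effect on the long run. This covers every asymptotic property, including those unrelated to fairness.
2. **Trichotomy** (Theorem 2). The cost of fairness is finite, square-root up to logarithms, or linear with an explicit optimal rate. The lower bounds hold for all shields, and the upper bounds come with safety on every run.
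3. **Synthesis without a model** (Theorem 3). One shield, given the type frequencies and a smoothness bound, comes within a factor $1+\varepsilon$ of the optimal rate with probability $1-\delta$. For $C^2$ feedback with hyperbolic equilibria, it also attains the two sublinear regimes, up to logarithms.
4. **Limits** (Theorem 4). Without the model, the exact optimal rate is unattainable. For smooth feedback alone, even $\nu_t=O(1/\log^2t)$ cannot be guaranteed where an informed shield needs only about $\sqrt t$ interventions.

The main text states the results and their intuition. Appendix A contains the proofs.

## 2 Related Work

Fairness shields originate in [2], where they are optimized for a fixed input distribution over a bounded horizon. The survey [3] allows history-dependent decision makers, and treats intervention cost for known dynamics over finite or periodic windows. We take the safety and liveness targets, the cost $\nu_t$ and the idea of an energy function from [1]. Morik et al. [4] use proportional control for fairness in dynamic ranking.

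Feedback between decisions and data is studied in [5, 6, 7]. Ensign et al. [5] model it by an urn, and our equilibria are analogues of performatively stable points [7]. Whether a fairness intervention can be temporary is an old question, studied in specific models of labour markets and qualification [8, 9, 10]. We study it for arbitrary Lipschitz retraining and count the interventions.

Agarwal and Brown [11] steer an agent whose choices depend on its empirical history. They obtain regret bounds for locally learnable model classes, and show that visiting many separated histories takes exponentially long. Our synthesis needs no parametric class, and must also make the history converge.

Without a shield, our process is a generalized urn [12]. Such urns avoid unstable equilibria [13, 14]. The closest result to our square-root lower bound is due to Raimond and Tarrès [15, Theorems 2.1.1 and 2.1.4]. They show that avoidance survives perturbations that are small compared with the remaining noise. Their threshold has no logarithmic loss, but it concerns an equilibrium assumed to be repelling or linearly unstable. Theorem 1 assumes nothing about the equilibria and covers all asymptotic properties.

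The proof of Theorem 1 is a change of measure in the style of Kabanov, Liptser and Shiryaev [16]. We also borrow tolerance bands from sequential trial design [17], the stabilization of unstable states by small corrections from chaos control [18], and adaptive refinement with noisy probes from Lipschitz bandits [19].

## 3 Setting

We write $\|\cdot\|$ for the maximum norm on vectors and the total variation norm on distributions.

**Decision process.** Individual $t$ has a *type* $G_t\in\{1,\dots,k\}$, such as an intersection of protected groups, and a *label* $B_t$. The pairs $W_t=(G_t,B_t)$ are i.i.d. with full support on a finite set $\mathcal W$. Let $r_g=\mathbb P(G_t=g)>0$ and $r_{\min}=\min_gr_g$.

The *record* of step $t$ is $(W_t,Z_t)$, where $Z_t\in\{0,1\}$ is the released decision. Let $E_t$ be the empirical distribution of the first $t$ records, with $E_0$ arbitrary. A *decision maker* is a map $\pi$ from distributions of records to $[\alpha,1-\alpha]^k$. We assume that $\alpha>0$ and that $\pi$ is $\Lambda$-Lipschitz, with $\Lambda\ge1$. Given the past and $W_{t+1}$, it proposes
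$$X_{t+1}\sim\mathrm{Bernoulli}\big(\pi_{G_{t+1}}(E_t)\big).$$
One instance is a ridge-regularized logistic model that is refitted to the labels of all accepted applicants and sampled for its decisions. Constant $\pi$ with $k\le2$ gives the static settings of [1].

**Shielding.** A shield sees a private random seed, the past, and $(G_t,X_t)$, but not $B_t$. It chooses $Y_t\in\{0,1\}$ and releases $Z_t=X_t\oplus Y_t$. We write $I_t=\sum_{s\le t}Y_s$ and $\nu_t=I_t/t$. The filtration $\mathcal F_t$ is generated by the seed and the first $t$ steps.

**Fairness.** Let $N_{g,t}$ count the arrivals of type $g$, and let $N_t=\min_gN_{g,t}$. The vector $M_t=M(E_t)$ lists the released acceptance rates of the types, with value $1/2$ for unseen types.

A target consists of a nonempty compact convex *limit target* $\mathcal L$ and a *running target* $\mathcal S\subseteq[0,1]^k$. We require that $\mathcal S$ contain every point of $\mathbb R^k$ within some distance $\rho>0$ of $\mathcal L$. The burn-in $\tau$ is the first time at which $N_t\ge(24/\rho)^2$. A run satisfies

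- *running fairness* if $M_t\in\mathcal S$ for all $t\ge\tau$;
- *limit fairness* if $M_t$ converges to a point of $\mathcal L$.

A shield is *fair* if running fairness holds on every run and limit fairness holds almost surely (a.s.). Demographic parity and equal opportunity, also for overlapping groups, are linear constraints on the limit of $M_t$.

**Equilibria.** For $\mu\in[0,1]^k$, let $\bar E(\mu)$ be the law of a record when type $g$ is accepted with probability $\mu_g$, independently of its label. Define
$$p=\pi\circ\bar E,\qquad F(\mu)=p(\mu)-\mu,\qquad c(\mu)=\sum_gr_g|F_g(\mu)|,\qquad c^*=\min_{\mathcal L}c.$$
The *response* $p$ is $\Lambda$-Lipschitz. An *equilibrium* is a zero of $F$. Thus $c^*=0$ exactly when $\mathcal L$ contains an equilibrium.

We call $\pi$ *regular* if the following hold:

- $\pi$ is $C^2$, and the second partial derivatives of $p$ are bounded by $\Lambda$;
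- every equilibrium $\mu\in\mathcal L$ is *hyperbolic*, meaning that $DF(\mu)$ has no eigenvalue on the imaginary axis.

A matrix is *stable* if all its eigenvalues have negative real part. An equilibrium $\mu$ with stable $DF(\mu)$ is a *sink*.

**Problem definition.** How slowly can $I_t$ grow under a fair shield, and can this growth be attained without knowing $\pi$?

## 4 Energy Shields with a Moving Pivot

**Energy function.** Fix any $\zeta\colon[0,\infty)\to[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. The shield maintains a *pivot* $\kappa$. For each type it tracks the surplus and the width
$$D_g=N_{g,t}(M_{g,t}-\kappa_g),\qquad w_g=\max\{1,\sqrt{N_{g,t}}\}.$$
On an arrival of type $g$, it flips the proposal with probability $\zeta(|D_g|/w_g)$ if $D_g>0$ and the proposal is $1$, or if $D_g<0$ and the proposal is $0$. Otherwise it keeps the proposal. Unlike in [1], the energy well narrows over time.

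The shield is *settled* if $|D_g|\le2w_g+1$ for all $g$.

**Steering shields.** Let $\mathcal L^+$ be the closed $\rho/4$-neighbourhood of $\mathcal L$. A *steering shield* starts with a pivot in $\mathcal L$ and holds it until $\tau$. It then performs a sequence of the following operations, always keeping the pivot in $\mathcal L^+$.

- **Hold.** The pivot stays fixed.
- **Move.** The pivot travels along a segment, in as few equal *hops* of length at most $\rho/4$ as possible. After a hop of length $h$ at time $s$, the shield waits until it is settled and $t\ge(1+\sqrt h)s$.
- **Release.** The pivot is set to $M_t$ at every step. All surpluses are then zero, so nothing is flipped.

We write $\kappa_t$ for the pivot used in step $t+1$.

## 5 Short-term: Safety Guarantees

Safety does not depend on the decision maker.

**Lemma 1.** *Every steering shield satisfies running fairness on every run. Whenever $N_t\ge1$,*
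$$\|M_t-\kappa_t\|\le h_t+3/\sqrt{N_t},$$
*where $h_t$ is the length of the hop in progress, or $0$ if there is none.*

The cost of this guarantee is controlled by the pivots. Let $R_t=\|E_t-\bar E(M_t)\|$, which is of order $t^{-1/2}$ (Lemma A.1).

**Lemma 2.** *For every steering shield there is a martingale $\Xi$, with $\Xi_0=0$ and increments at most $1$ in absolute value, such that*
$$I_t\le\sum_{s<t}\Big(|F_{G_{s+1}}(\kappa_s)|+\Lambda\|M_s-\kappa_s\|+\Lambda R_s\Big)+\sum_{\text{hops}}hs+2k\sqrt t+\Xi_t.\tag{1}$$
*The second sum runs over hops of length $h$ made at times $s<t$. Almost surely, if the successive pivots converge to some $\mu$, then $M_t\to\mu$ and $\nu_t\to c(\mu)$.*

## 6 Long-term: Liveness Guarantees

### 6.1 Switching a shield off

An *asymptotic property* is a Borel set of sequences $(E_t)$ that is unchanged by perturbations tending to zero. Limit fairness is an example: it coincides a.s. with convergence of $E_t$ to a point of $\bar E(\mathcal L)$. Let $\mathfrak S^T$ be the shield that follows $\mathfrak S$ for $T$ steps and never intervenes afterwards.

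**Theorem 1 (Switch-off).** *For every shield $\mathfrak S$, asymptotic property $A$, time $T\ge1$ and $\eta>0$,*
$$\big|\mathbb P_{\mathfrak S}(A)-\mathbb P_{\mathfrak S^T}(A)\big|\le\mathbb P_{\mathfrak S}\Big(\sum_{t\ge T}\nu_t^2>\eta\Big)+\sqrt{e^{2\Lambda^2\eta/\alpha}-1}.$$
*Moreover, if $A$ has probability zero without a shield, then $\mathbb P_{\mathfrak S}\big(A\text{ and }\sum_t\nu_t^2<\infty\big)=0$.*

In particular, if $\sum_t\nu_t^2<\infty$ a.s., then the left side tends to zero as $T\to\infty$, uniformly in $A$.

**Proof intuition.** The released decisions can reveal the shield, so we examine the proposals instead. The interventions shift the proposal probability at time $t$ by at most $\Lambda\nu_t$, and square-summable shifts preserve absolute continuity. The proposals and the released decisions have the same asymptotic frequencies.

### 6.2 The trichotomy

Let $q$ be the probability that the unshielded process is limit fair.

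**Theorem 2 (Trichotomy).** *For every decision maker and target as in Section 3, exactly one of the following holds.*

**(a) Temporary regime: $q>0$.** *Some fair shield a.s. intervenes only finitely often.*

**(b) Square-root regime: $q=0$ and $c^*=0$.** *Some fair shield has $\mathbb E I_t=O(\sqrt t)$, and $I_t=O(\sqrt{t\log t})$ a.s. For every shield, a.s. on the event of limit fairness, $\sum_t\nu_t^2=\infty$. In particular, $I_t\ge\sqrt t/\log t$ infinitely often on that event.*

**(c) Linear regime: $c^*>0$.** *Some fair shield has $\nu_t\to c^*$ a.s. For every shield, a.s. on the event of limit fairness, $\liminf_t\nu_t\ge c^*$.*

So no system needs, for example, $\log t$, $t^{1/3}$ or $t^{2/3}$ interventions. In regime (a), switching the shield off at a sufficiently late deterministic time preserves both fairness requirements with probability at least $1-\delta$. Regime (b) cannot occur for constant $\pi$.

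**Proof intuition.** In (b) and (c), the shield holds a minimizer of $c$. The lower bound in (b) is Theorem 1. For (a), a positive probability must be turned into certainty, although the shield controls neither types nor labels. It can, however, steer to within $O(t^{-1/2})$ of a promising state. A second change of measure shows that this retains a constant chance of success, so the shield can release, watch for failure, and retry.

For regular decision makers, the regime can be read off the equilibria.

**Proposition 1.** *A regular decision maker is in the temporary regime if and only if $\mathcal L$ contains a sink.*

**Example 2 (Example 1 cont.).** For $b=0$, the only equilibrium in $\mathcal L$ is $(\frac12,\frac12)$, where $DF$ has eigenvalues $-1$ and $\lambda-1$. This gives regime (a) for $\lambda<1$ and regime (b) for $\lambda>1$. For $b>0$ we have $c^*=b/2$.

More generally, suppose that equal acceptance rates always produce equal responses. Let $\mathcal L$ be the diagonal of $[\alpha,1-\alpha]^k$. The intermediate value theorem gives $c^*=0$. Without intrinsic bias, exact limit parity therefore costs only $O(\sqrt t)$ expected interventions, however strong the feedback.

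A fixed smooth energy function cannot achieve this.

**Proposition 2.** *Let $k=1$, without labels. Suppose that $p$ is $C^1$, that $\mu^*$ is the only equilibrium in $\mathcal L$, and that $p'(\mu^*)>1$. Then the system is in regime (b). Every shield of [1] with a fixed energy function a.s. either violates limit fairness or has $\lim_t\nu_t>0$.*

## 7 Shield Synthesis without a Model

**Problem instance.** The shield is given the target, $r$, $m=|\mathcal W|$, $\Lambda$, and parameters $\varepsilon,\delta\in(0,1)$. It is not given $\pi$, and it never reads a label.

**Theorem 3.** *The steering shield below satisfies running fairness on every run. For every $\Lambda$-Lipschitz decision maker, the following hold together with probability at least $1-\delta$.*

1. *The run is limit fair, and $\limsup_t\nu_t\le(1+\varepsilon)c^*$.*
2. *If $\pi$ is regular and in regime (a), there are only finitely many interventions.*
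3. *If $\pi$ is regular and in regime (b), then $I_t=O(\sqrt t\log^4t)$.*

*The implied constant may depend on $\pi$ and on the run.*

**Probes.** Let $\bar R_t=2m\sqrt{2\log(32mt^2/\delta)/t}$. The $i$-th *probe*, at a point $x$ with accuracy $\eta$, moves to $x$ and holds until $\Lambda(3/\sqrt{N_t}+\bar R_t)\le\eta/2$. It then holds for another $n=\lceil2(r_{\min}\eta)^{-2}\log(8ki^2/\delta)\rceil$ steps and returns
$$\hat F_g(x)=\frac1{nr_g}\sum_t\mathbf 1[G_t=g]\,(X_t-x_g),$$
where the sum runs over those steps.

**Cells.** A *cell* of depth $j$ is a nonempty intersection of $\mathcal L$ with a closed dyadic cube of side $2^{-j}$ in $[0,1]^k$. Subdividing the cubes arranges the cells in a tree. Fix a point $x_Q$ in each cell $Q$. A cell of depth $j$ *passes* if a probe at $x_Q$ with accuracy at most $2^{-j}$ returns $\|\hat F(x_Q)\|\le(\Lambda+2)2^{-j}$.

**Algorithm.**

*Stage 1: look for a sink.* Traverse the tree depth-first. At a cell $Q$ of depth $j$, let $h=\rho2^{-j}/4$ and $a_j=\rho/(16(j+1))$.

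1. With accuracy $h^2$, probe $x_Q$ shifted by $h$ in each coordinate direction, and finally $x_Q$ itself. Form the matrix $\hat J$ of difference quotients.
2. *Accept* $Q$ if it passes and some stable matrix lies within $3k\Lambda2^{-j}$ of $\hat J$ in every entry. Otherwise skip the subtree of $Q$.
3. If $Q$ is accepted, release at the current time $s$. Continue the release for as long as
$$\operatorname{dist}(M_t,\mathcal L)\le a_j(s/t)^{a_j}\quad\text{and}\quad\|M_t-M_u\|\le a_j(s/u)^{a_j}\ \text{ for all }u\in[s,t].\tag{2}$$
If the release ends, proceed to the children of $Q$.

*Stage 2: look for any equilibrium.* This stage starts if the traversal ends. Draw $v$ uniformly from the unit $\ell_1$-ball and $\theta$ uniformly from $[1,2]$. Give a cell of depth $j$ the key $\langle v,x_Q\rangle-\theta2^{-j}$.

Start a queue with the root. Repeatedly remove a cell of least key and probe it with accuracy $2^{-j}$. If it passes, insert its children.

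*Stage 3: minimize the rate.* This stage starts if the queue empties. For $j=1,2,\dots$, probe all cells of depth $j$ with accuracy $2^{-j}$. Let $\hat c$ be the least value of $\sum_gr_g|\hat F_g(x_Q)|$ among them. Once
$$\hat c+2^{-j}\le(1+\varepsilon)\big(\hat c-(\Lambda+2)2^{-j}\big),$$
move to the minimizing point and hold it forever.

**Proof intuition.** Each search is ordered so that its pivots converge if it never ends. This reconciles exploration with liveness. The main danger for the square-root bound is a late return to a coarse cell, since a hop of length $h$ at time $t$ costs up to $ht$ interventions. The random offset $\theta$ prevents such returns.

**Limits of synthesis.** Let $k=1$, without labels, and let $\mathcal L=[1/3,2/3]$. Fix a smooth $p^\circ\colon[0,1]\to(0,1)$ that is the identity on $[1/4,3/4]$. Let $\mathcal P$ consist of the smooth responses within $C^2$-distance $\beta$ of $p^\circ$. Here $\beta>0$ is small enough to keep their values away from $0$ and $1$.

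**Theorem 4.** *Let $\delta<1/2$.*

1. *Suppose a shield is limit fair with probability at least $1-\delta$ for every $p\in\mathcal P$. Then for every $\eta>0$ there is a $p\in\mathcal P$, with no equilibrium in $\mathcal L$, for which $\liminf_t\nu_t>c^*$ with probability at least $1-\delta-\eta$.*
2. *No shield achieves, for every $p\in\mathcal P$ with $c^*=0$, both limit fairness and $\nu_t=O(1/\log^2t)$ with probability at least $1-\delta$.*

## 8 Discussion

**Safety and liveness.** Safety holds for every decision maker, and the feedback only determines its cost. Liveness is what limits learning. A shield whose averages converge eventually stops exploring, and this causes the factor $1+\varepsilon$.

**Scope.** The population is exogenous, and the decision maker never discounts old records. We make no claim that the trichotomy survives without these assumptions. The bounds in regime (b) match only up to logarithms, and the lower bound holds infinitely often rather than at all times.

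The results are asymptotic, and the search can be exponential in $k$. The shield of Theorem 2(a) uses exact success probabilities, which we do not claim are computable. The shield of Theorem 3 keeps monitoring after its last intervention, because it does not know that it was the last.

## 9 Conclusion

Under Lipschitz retraining on the whole history, a fairness shield can be temporary exactly when the unshielded system has a positive chance of becoming fair. Otherwise it must stay, and it costs about $\sqrt t$ or linearly many interventions, according to whether a fair equilibrium exists. For regular feedback, one energy shield with a moving pivot attains the right regime with high probability, without a model. Populations that respond to decisions and learners that forget remain open.

## A Detailed Proofs

A distribution is *attainable* at time $t$ if it is the empirical distribution of some $t$ records. The unshielded process $(E_t)$ is a Markov chain, and it takes each attainable value with positive probability. We call $(W_t,X_t)_t$ the *raw sequence*.

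### A.1 Auxiliary lemmas

**Lemma A.1.** *For every shield, $0\le s<t$ and $x>0$,*
$$\mathbb P\big(R_t>2m(x\sqrt t+s)/t\ \big|\ \mathcal F_s\big)\le8me^{-x^2/2}.$$
*Hence $\mathbb ER_t=O(t^{-1/2})$, and $R_t=O(\sqrt{\log t/t})$ a.s. With probability at least $1-\delta/2$, $R_t\le\bar R_t$ for all $t\ge1$.*

*Proof.* Fix a record $(g,b,z)$. Put $\lambda=\mathbb P(B_1=b\mid G_1=g)$, $M^1=M_{g,t}$ and $M^0=1-M_{g,t}$. The corresponding coordinate of $t(E_t-\bar E(M_t))$ equals
$$\sum_{u\le t}\mathbf 1[G_u=g,Z_u=z]\big(\mathbf 1[B_u=b]-\lambda\big)+\lambda M^z(N_{g,t}-r_gt).$$
The sum is a martingale because $Z_u$ is chosen without seeing $B_u$. So is $N_{g,t}-r_gt$. Both have increments at most $1$. Apply Azuma's inequality to the increments after time $s$, with a union bound over at most $4m$ martingales.

The remaining claims follow with $s=0$, by integration, Borel–Cantelli and a union bound over $t$, respectively. ∎

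**Lemma A.2.** *For every shield, a.s., if $M_t\to\mu$ then $\liminf_t\nu_t\ge c(\mu)$.*

*Proof.* Lemma A.1 gives $\pi(E_t)\to p(\mu)$. By the martingale strong law, $t^{-1}\sum_{u\le t}\mathbf 1[G_u=g]X_u\to r_gp_g(\mu)$. The same average with $Z_u$ in place of $X_u$ tends to $r_g\mu_g$. The number of flips on type $g$ is at least the absolute difference of the two sums. ∎

**Lemma A.3.** *Let $P,P'$ be laws of the raw sequence with the same i.i.d. arrivals and with proposal probabilities in $[\alpha,1-\alpha]$. Suppose that these probabilities differ by at most $\Lambda d_t$ in step $t+1$, where $d_t$ is determined by the first $t$ steps. Suppose also that $\sum_td_t^2\le\eta$ on every sequence. With $K=e^{2\Lambda^2\eta/\alpha}$, every event $A$ satisfies*
$$P(A)^2\le KP'(A),\qquad|P(A)-P'(A)|\le\sqrt{K-1}.$$

*Proof.* The likelihood ratio of $\mathrm{Bernoulli}(a)$ to $\mathrm{Bernoulli}(a')$ has second moment $1+(a-a')^2/(a'(1-a'))$ under the latter. In step $t+1$ this is at most $e^{2\Lambda^2d_t^2/\alpha}$.

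Let $L_t$ be the likelihood ratio of the first $t$ steps. Then $L_t^2\exp(-2\Lambda^2\alpha^{-1}\sum_{s<t}d_s^2)$ is a $P'$-supermartingale, so $\mathbb E_{P'}L_t^2\le K$. Hence $L_t$ converges in $L^2$ to a density $dP/dP'$ with second moment at most $K$. Both bounds follow from Cauchy–Schwarz. ∎

### A.2 Steering shields

**Proof of Lemma 1.** Consider an arrival of type $g$ under a fixed pivot. All coordinates of the pivot lie in $[\rho/2,1-\rho/2]$.

If $|D_g|\ge2w_g$, the corrective decision is released with certainty, and $|D_g|$ falls by an amount in $[\rho/2,1]$. Otherwise the new value of $|D_g|$ is below $2w_g+1$. Hence a settled shield stays settled while it holds.

The shield is settled initially, after each release, and before each hop. A hop of length $h$ changes $D_g$ by at most $hN_{g,t}$. Thus $|D_g|\le2w_g+1+h_tN_{g,t}$ at all times, which gives the stated bound. For $t\ge\tau$ we obtain $\operatorname{dist}(M_t,\mathcal L)\le\rho/4+\rho/4+\rho/8$. ∎

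The same argument gives a fact that we use twice below:

> **(S)** After a hop of length $h$ at time $s$, the shield is settled once every type has had $\lceil2hs/\rho\rceil$ further arrivals.

**Proof of Lemma 2.** Let $\Phi_w(D)=D^2/(2w)$ for $|D|\le w$, and $\Phi_w(D)=|D|-w/2$ otherwise. This function is nonnegative, $1$-Lipschitz and nonincreasing in $w$. Its derivative is $1/w$-Lipschitz.

Take a step outside a release, and drop the index of the arriving type. The new surplus is $D'=D+X-\kappa-Y\operatorname{sgn}D$, and $|D'-D|\le1$. If $Y=1$, then $|D|>w$, so $\Phi_w'(D)=\operatorname{sgn}D$. Writing $w'$ for the new width, we get
$$Y\le\Phi_w(D)-\Phi_{w'}(D')+\Phi_w'(D)\big(X-\pi(E_s)\big)+|\pi(E_s)-\kappa|+\frac1{2w}.$$

Sum this over all steps outside releases. The potential $\sum_g\Phi_{w_g}(D_g)$ is zero initially and after each release. A hop of length $h$ at time $s$ raises it by at most $hs$. The terms containing $X-\pi(E_s)$ form $\Xi_t$, and the terms $1/(2w)$ sum to at most $2k\sqrt t$. Finally,
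$$\|\pi(E_s)-p(\kappa_s)\|\le\Lambda R_s+\Lambda\|M_s-\kappa_s\|.$$
This proves (1).

Suppose that the pivots converge to $\mu$. Every hop is a.s. completed, by (S). So either there are finitely many hops or their lengths tend to zero. Lemma 1 gives $M_t\to\mu$.

A completed hop satisfies $hs\le\sqrt h\cdot(\text{its waiting time})$, and the waiting periods are disjoint. An unfinished hop contributes at most $h_tt$. So the sum over hops is $o(t)$. The first sum in (1) is $c(\mu)t+o(t)$, and $\Xi_t=o(t)$. Lemma A.2 supplies the matching lower bound. ∎

### A.3 Switching off

**Proof of Theorem 1.** Condition on the seed. A raw sequence then determines the values $E_t$ and $\nu_t$ under $\mathfrak S$, and the values $E_t'$ under $\mathfrak S^T$. We have $E_t=E_t'$ for $t\le T$, and $\|E_t-E_t'\|\le\nu_t$ for all $t$. Let $P$ and $P'$ be the laws of the raw sequence under the two shields.

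Let $\sigma$ be the first $t\ge T$ with $\sum_{s=T}^t\nu_s^2>\eta$. Define a third law $P''$, which proposes according to $\pi(E_t)$ for $t<\sigma$ and according to $\pi(E_t')$ for $t\ge\sigma$. Lemma A.3 applies to $P''$ and $P'$ with $d_t=\nu_t\mathbf 1[T\le t<\sigma]$.

The laws $P$ and $P''$ agree on subsets of $\{\sigma=\infty\}$. On that event $\nu_t\to0$, so $(E_t)\in A$ if and only if $(E'_t)\in A$. Therefore
$$P\big((E_t)\in A,\ \sigma=\infty\big)\le P''\big((E_t')\in A\big)\le P'\big((E_t')\in A\big)+\sqrt{K-1}.$$
Apply this to $A$ and to its complement, and average over the seed. This gives the first claim.

Now suppose that $A$ is null without a shield. Then $A$ is null for the unshielded chain started from any attainable state at time $T$, so $P'((E_t')\in A)=0$. By Lemma A.3, this event is also null under $P''$. Thus $P((E_t)\in A,\ \sigma=\infty)=0$ for every $\eta$. Let $\eta\to\infty$. ∎

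### A.4 The trichotomy

**Proof of Theorem 2.** Lemma A.2, applied without a shield, shows that $q>0$ implies $c^*=0$. So exactly one case applies.

**Case (c).** Hold a minimizer of $c$ on $\mathcal L$ forever. Lemmas 1 and 2 give the upper bound, and Lemma A.2 gives the lower bound.

**Case (b).** Hold an equilibrium $\kappa\in\mathcal L$ forever. Then $\|M_s-\kappa\|\le\min\{1,3/\sqrt{N_s}\}$, which is $O(s^{-1/2})$ both a.s. and in expectation, by Chernoff's bound. Both upper bounds follow from (1), Lemma A.1 and Azuma's inequality.

The lower bound is Theorem 1. If $I_t<\sqrt t/\log t$ held for all large $t$, then $\sum_t\nu_t^2$ would be finite.

**Case (a).** In Steps 1 and 2, probabilities refer to the unshielded process.

*Step 1: promising states.* By compactness, there is $\mu^\circ\in\mathcal L$ such that, with positive probability, $M_t$ converges to a point of $\mathcal L$ within $\rho/32$ of $\mu^\circ$. Let $A_t(a)$ be the event that the run is limit fair and $\|M_u-\mu^\circ\|\le a$ for all $u\ge t$. Then $\mathbb P(A_t(\rho/16))\ge2q_0$ for some $q_0>0$ and all large $t$.

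By Lemma A.1, choose $C_1$ with $\mathbb P(R_t>C_1/\sqrt t)\le q_0$ for all $t$. For every large $t$, there is then an attainable $e_t$ with
$$\mathbb P\big(A_t(\rho/16)\mid E_t=e_t\big)\ge q_0,\qquad\|e_t-\bar E(M(e_t))\|\le C_1/\sqrt t.$$
In particular, $\|M(e_t)-\mu^\circ\|\le\rho/16$.

*Step 2: nearby states are promising.* Let $H_t(e)=\mathbb P(A_t(\rho/8)\mid E_t=e)$. We claim that for every $C_2$ there is $\gamma>0$ such that, for all large $t$ and all attainable $e$,
$$\|e-e_t\|\le C_2/\sqrt t\quad\Longrightarrow\quad H_t(e)\ge2\gamma.\tag{3}$$

Append the same sequence of records to $e_t$ and to $e$. At time $u\ge t$, the two empirical distributions differ by at most $d_u=C_2\sqrt t/u$, and $\sum_{u\ge t}d_u^2\le2C_2^2$.

For large $t$, both states have at least $r_{\min}t/2$ arrivals of each type. So the two vectors of acceptance rates differ by $O(t^{-1/2})$ uniformly in $u$, and their difference a.s. tends to zero. Hence a continuation that realizes $A_t(\rho/16)$ from $e_t$ a.s. realizes $A_t(\rho/8)$ from $e$. Lemma A.3 gives $H_t(e)\ge q_0^2e^{-4\Lambda^2C_2^2/\alpha}$, which proves (3).

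*Step 3: the shield.* By Lemma A.1, choose $C_3$ such that $\mathbb P(R_t>C_3/\sqrt t\mid\mathcal F_s)\le1/4$ for every shield and all $t>s^2$. Take $C_2=C_1+C_3+3\sqrt{2/r_{\min}}$, and let $\gamma$ be given by (3).

The shield holds $\mu^\circ$ until $\tau$ and then works in rounds. In a round starting at time $s$, it picks a large $t>s^2$, moves to $M(e_t)$, and holds until time $t$. If the move is complete by then and $H_t(E_t)\ge2\gamma$, it releases for as long as $H_u(E_u)\ge\gamma$. Otherwise it completes the move. A new round starts whenever there is no release or the release ends.

A move has at most $\lceil4/\rho\rceil$ hops. By (S), its duration is bounded by an a.s. finite random variable that does not depend on the destination. So $t$ can be chosen such that, with conditional probability at least $1/2$, the move is complete, $N_t\ge r_{\min}t/2$ and $R_t\le C_3/\sqrt t$. In that case Lemma 1 gives $\|E_t-e_t\|\le C_2/\sqrt t$, and by (3) the release starts.

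The function $H_u$ vanishes when $\|M_u-\mu^\circ\|>\rho/8$, and one step changes $M_u$ by less than $\rho/8$. So the pivot stays in $\mathcal L^+$, and Lemma 1 gives running fairness.

Up to and including the end of a release, $H_u(E_u)$ equals the conditional probability of $A_t(\rho/8)$ for the process left unshielded from time $t$. It is therefore a bounded martingale. It starts at or above $2\gamma$, so with probability at least $\gamma$ it never falls below $\gamma$. On that event, $A_t(\rho/8)$ holds a.s. by Lévy's zero–one law.

Each round thus has conditional probability at least $\gamma/2$ of entering an endless, limit fair release. Almost surely, some round does. ∎

### A.5 Stable and unstable equilibria

We use the following result of Pemantle [13, Theorem 1]. Let
$$e_{t+1}=e_t+\frac{f(e_t)+\xi_{t+1}}{t+1}$$
evolve in an affine space, with $f$ of class $C^2$ and bounded martingale differences $\xi_t$. Suppose that $\mathbb E[\langle\xi_{t+1},u\rangle^+\mid\mathcal F_t]$ is bounded below by a positive constant for all unit tangent vectors $u$. If $f(e^*)=0$ and $Df(e^*)$ has an eigenvalue with positive real part, then $\mathbb P(e_t\to e^*)=0$.

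**Lemma A.4.** *Let $\pi$ be regular, let $\mu\in\mathcal L$ be an equilibrium, and consider the unshielded process.*

1. *If $\mu$ is not a sink, then $\mathbb P(M_t\to\mu)=0$.*
2. *If $\mu$ is a sink, there are $\gamma,a_*,C>0$ such that for all $0<a\le a_*$ and $s\ge1$,*
$$\mathbb P\big(\exists u\ge s:\|M_u-\mu\|>a(s/u)^\gamma\ \big|\ E_s\big)\le Ca^{-2}\big(\|E_s-\bar E(\mu)\|^2+1/s\big).$$

*Proof.* The next record has law $\bar E(\pi(E_t))$. So $E_t$ follows the recursion above with $f(e)=\bar E(\pi(e))-e$. Every record has probability bounded away from zero, which gives the condition on the noise.

At $e^*=\bar E(\mu)$, the maps $D\bar E\circ D\pi$ and $D\pi\circ D\bar E=Dp$ have the same nonzero eigenvalues. Hence $Df(e^*)$ and $DF(\mu)$ have the same eigenvalues, apart from $-1$. Claim 1 follows from Pemantle's theorem and Lemma A.1.

For claim 2, $Df(e^*)$ is stable. So there are a positive definite quadratic form $V$ in $e-e^*$, a number $\gamma\in(0,1/4]$ and a ball around $e^*$ on which $\langle\nabla V,f\rangle\le-4\gamma V$. We take the ball small enough that $M(\cdot)$ is Lipschitz on it. Inside the ball,
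$$\mathbb E[V(E_{u+1})\mid\mathcal F_u]\le\Big(1-\frac{4\gamma}{u+1}\Big)V(E_u)+\frac{C'}{(u+1)^2}.$$

Since $(1+1/u)^{2\gamma}(1-4\gamma/(u+1))\le1$, the process
$$U_u=(u/s)^{2\gamma}V(E_u)+C'\sum_{n>u}(n/s)^{2\gamma}n^{-2},$$
stopped on leaving the ball, is a nonnegative supermartingale. Its initial value is at most $V(E_s)+2C'/s$.

If $U$ stays below a sufficiently small constant multiple of $a^2$, then $E_u$ never leaves the ball, and $\|M_u-\mu\|\le a(s/u)^\gamma$ for all $u\ge s$. The maximal inequality for nonnegative supermartingales proves the claim. ∎

**Proof of Proposition 1.** Hyperbolic equilibria are isolated, so $\mathcal L$ contains finitely many. By Lemma A.2, the limit of the unshielded process, when it exists, is a.s. an equilibrium. If none in $\mathcal L$ is a sink, Lemma A.4(1) gives $q=0$.

If $\mu\in\mathcal L$ is a sink, apply Lemma A.4(2) with $a=a_*$, with $s$ large, and with an attainable $E_s$ close to $\bar E(\mu)$. This gives $q>0$. ∎

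**Proof of Proposition 2.** We use the one-dimensional form of nonconvergence [14, Theorem 2.9]. An urn whose conditional success probability $f(M_t)$ stays away from $0$ and $1$ near $\mu^*$ a.s. does not converge to $\mu^*$ if $f(x)-x$ has the sign of $x-\mu^*$ near $\mu^*$. Taking $f=p$ and using Lemma A.2 gives $q=0$, so the regime is (b).

A shield of [1] has a nonnegative $C^1$ energy function $\zeta$ that vanishes at its pivot. It produces the urn with $f=p+(1-p)\zeta$ below the pivot and $f=p(1-\zeta)$ above it.

If $M_t\to\mu\in\mathcal L$, then $\nu_t$ a.s. converges to $(1-p(\mu))\zeta(\mu)$ or to $p(\mu)\zeta(\mu)$. If this limit is zero, then $\zeta(\mu)=0$, and Lemma A.2 gives $\mu=\mu^*$. Since $\zeta\ge0$, also $\zeta'(\mu^*)=0$. Hence $f(\mu^*)=\mu^*$ and $f'(\mu^*)=p'(\mu^*)>1$, so this case has probability zero. ∎

### A.6 Synthesis without a model

**Proof of Theorem 3.** All probed points lie in the convex set $\mathcal L^+$. A release starts within $\rho/8$ of $\mathcal L$. By (2), it stays within $a_j+\rho/8\le\rho/4$ of $\mathcal L$, including its last step. So the algorithm is a steering shield, and Lemma 1 gives running fairness.

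*Step 1: accuracy.* While a probe at $x$ is sampling, the term $\mathbf 1[G_{t+1}=g](X_{t+1}-x_g)/r_g$ has conditional mean $\pi_g(E_t)-x_g$. It ranges over an interval of length $1/r_g$.

If $R_t\le\bar R_t$, that mean is within $\eta/2$ of $F_g(x)$, because $\bar R_t$ decreases and $N_t$ does not. By the Azuma–Hoeffding inequality, the sampling error of the $i$-th probe exceeds $\eta/2$ in some coordinate with probability at most $\delta/(4i^2)$.

Together with Lemma A.1, this gives an event $\Omega$ of probability at least $1-\delta$ on which $R_t\le\bar R_t$ for all $t$ and every probe meets its accuracy. We work on $\Omega$ and ignore null sets. Since $F$ is $(\Lambda+1)$-Lipschitz:

- **(T1)** A cell containing an equilibrium passes.
- **(T2)** On a passing cell of depth $j$, $\|F\|\le(2\Lambda+4)2^{-j}$.

If $\pi$ is regular, each entry of $\hat J$ differs from that of $DF(\mu)$, for any $\mu\in Q$, by at most $2h+\Lambda h/2+k\Lambda2^{-j}$. Hence:

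- **(T3)** For regular $\pi$, $\hat J$ is entrywise within $3k\Lambda2^{-j}$ of $DF(\mu)$ for every $\mu\in Q$.

*Step 2: Lipschitz decision makers.* We follow the stages.

If a release never ends, then (2) makes $M_t$ a Cauchy sequence with limit in $\mathcal L$, and $I_t$ is bounded.

Suppose that Stage 1 runs forever and all its releases end. An endless depth-first traversal of a finitely branching tree follows an infinite chain of accepted cells, and it eventually stays in the subtree of each of them. The chain shrinks to a point $\mu\in\mathcal L$, which is an equilibrium by (T2).

At a cell $Q$ of depth $j$, the probed points and the pivots during the release are within $2^{-j}+a_j+1/N_t$ of $x_Q$. So the pivots converge to $\mu$. Lemma 2 gives limit fairness and $\nu_t\to0$.

Now suppose that Stage 2 starts and that the set $\mathcal Z$ of equilibria in $\mathcal L$ is nonempty. The concave function $v\mapsto\min_{\mu\in\mathcal Z}\langle v,\mu\rangle$ is differentiable almost everywhere, and every minimizer is a supergradient. So the minimizer $\mu^*$ is a.s. unique.

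By (T1), before each removal the queue holds a cell containing $\mu^*$. That cell has key at most $\langle v,\mu^*\rangle$. Hence the stage never ends, and every removed cell has key at most $\langle v,\mu^*\rangle$.

Let the removed cells be $Q_1,Q_2,\dots$, with depths $j_i$ and points $x_i$. Each depth has finitely many cells, so $j_i\to\infty$. The parent of $Q_i$ passed, so by (T2) every limit point of $(x_i)$ lies in $\mathcal Z$. By the bound on the keys, that limit point also minimizes $\langle v,\cdot\rangle$ on $\mathcal Z$. Thus $x_i\to\mu^*$, and Lemma 2 again gives limit fairness and $\nu_t\to0$.

If $\mathcal Z$ is empty, then $c^*>0$. By (T2), passing cells have bounded depth, so the queue empties. In Stage 3,
$$c^*-2^{-j}\le\hat c\le c^*+(\Lambda+2)2^{-j}.$$
So the stopping condition is eventually met, and the chosen point $x$ satisfies $c(x)\le\hat c+2^{-j}\le(1+\varepsilon)c^*$. Lemma 2 completes the proof of claim 1.

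*Step 3: the temporary regime.* Let $\pi$ be regular. Suppose that Stage 1 follows an infinite chain shrinking to $\mu$. By (T3), $DF(\mu)$ is a limit of stable matrices. Since $\mu$ is hyperbolic, it is a sink.

We show that this happens with probability zero. Fix one of the finitely many sinks $\mu\in\mathcal L$. Consider a release at a cell of depth $j$ containing $\mu$, started at a time $s$ with $R_s\le\bar R_s$. The preceding probe ensures that $s\ge4^j$ and $\|E_s-\bar E(\mu)\|\le2\cdot2^{-j}$.

For large $j$ we have $a_j\le\min\{\gamma,a_*\}$. Lemma A.4(2) then shows that, with conditional probability $1-O(j^24^{-j})\ge1/2$,
$$\|M_u-\mu\|\le\tfrac12a_j(s/u)^{a_j}\quad\text{for all }u\ge s.$$
This implies (2) forever. So the probability that infinitely many such releases all end is zero.

In regime (a), $\mathcal L$ contains a sink by Proposition 1. By (T1) and (T3), every cell containing it is accepted when visited, so the traversal cannot end. We have just excluded an infinite chain. Hence some release never ends, which proves claim 2.

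*Step 4: the square-root regime.* Let $\pi$ be regular and in regime (b). An infinite chain is excluded as above. An endless release would give limit fairness with bounded $I_t$, which has probability zero by Theorem 2(b). So Stage 2 starts, and $x_i\to\mu^*$.

Since $DF(\mu^*)$ is invertible, (T2) gives a constant $C$, depending only on $\pi$ and $\mu^*$, such that
$$\|x_i-\mu^*\|\le C2^{-j_i}\quad\text{for all large }i.\tag{4}$$
Only boundedly many cells of each depth satisfy this inequality. Let $J_i=\max_{l\le i}j_l$. Then $i=O(J_i)$ and $J_i\le J_{i-1}+1$.

We next show that the search never returns to a much coarser cell. For a cell of depth $j$, define its *deficit*
$$d(Q)=\langle v,\mu^*-x_Q\rangle+\theta2^{-j}.$$
A least key means a greatest deficit, and removed cells have $d\ge0$. Given $v$, each cell satisfies $|d(Q)|<2^{-j}/j^2$ with probability at most $2/j^2$ over $\theta$. Apply Borel–Cantelli to the cells satisfying the inequality in (4). For all large $i$, we obtain
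$$2^{-j_i}/j_i^2\le d(Q_i)\le(C+2)2^{-j_i}.\tag{5}$$

Let $i$ be large, and choose $l\le i$ with $j_l=J_i$. Then $l$ is also large. Just before $Q_l$ was removed, the queue held $Q_i$ or one of its ancestors. Call that cell $Q$. It is removed between steps $l$ and $i$, so it obeys (5). Its depth is at most $j_i$, and $d(Q)\le d(Q_l)$. Therefore
$$2^{-j_i}/j_i^2\le d(Q)\le(C+2)2^{-J_i}.$$

Combined with (4), this gives $\|x_i-\mu^*\|=O(J_i^22^{-J_i})$. For large $i$, the move to $x_i$ is thus a single hop of length $h_i=O(J_i^22^{-J_i})$. Since $i=O(J_i)$, we have $\sum_i\sqrt{h_i}<\infty$.

It remains to relate depth and time. Let $s_i$ be the time at which the probe of $Q_i$ starts. After a stopping time, every type receives $n$ arrivals within $\lceil8(n+i)/r_{\min}\rceil$ steps, except with probability $ke^{-i}$. By (S) and Borel–Cantelli, the $i$-th hop therefore takes $O(\sqrt{h_i}\,s_i+i)$ steps.

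The waiting condition of the probe is met by time $O(J_i4^{J_i})$, and its sampling takes $O(J_i4^{J_i})$ steps. So
$$s_{i+1}\le\big(1+O(\sqrt{h_i})\big)s_i+O(J_i4^{J_i}).$$
Since $\sum_i\sqrt{h_i}<\infty$, this yields $s_{i+1}=O(J_i^24^{J_i})$. The waiting conditions of the earlier probes give $s_i\ge4^{J_{i-1}}\ge4^{J_i-1}$.

For $t\in[s_i,s_{i+1}]$, it follows that $J_i=O(\log t)$, $i=O(\log t)$ and $2^{-J_i}=O(\log t/\sqrt t)$. By Lemma 1,
$$h_i+\|F(\kappa_t)\|+\|M_t-\kappa_t\|=O(\log^3t/\sqrt t).$$
The first sum in (1) is therefore $O(\sqrt t\log^3t)$. The second has $O(\log t)$ terms, each of size $O(\sqrt t\log^3t)$. The remaining terms are $O(\sqrt{t\log t})$. This proves claim 3. ∎

### A.7 Limits of synthesis

Runs under two responses $p$ and $p'$ can be coupled by using the same seed and the same uniform random variables for the proposals. They then agree up to time $T$, except with probability at most $T\|p-p'\|_\infty$.

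**Proof of Theorem 4(1).** Let $p_0=p^\circ+\beta/2$, so that $c=\beta/2$ throughout $\mathcal L$. Among many disjoint closed subintervals of $\mathcal L$, choose one, $J$, that contains the limit under $p_0$ with probability at most $\eta/3$.

There is then a time $T$ such that, with probability at least $1-\delta-2\eta/3$, the process converges to a point of $\mathcal L\setminus J$ and avoids $J$ from time $T$ on.

Let $\phi\ge0$ be a smooth function supported in $J$ with maximum $1$. Put $p=p_0-a\phi$, where $0<a<\min\{\beta/2,\eta/(3T)\}$ is small enough that $p\in\mathcal P$.

With probability at least $1-\delta-\eta$, the above event holds and the coupled runs agree up to time $T$. They then agree forever, since $p=p_0$ outside $J$. By Lemma A.2, $\liminf_t\nu_t\ge\beta/2$ on that event, whereas $c^*=\beta/2-a>0$ for $p$. ∎

**Proof of Theorem 4(2).** Suppose that such a shield exists. We construct responses $p_j\in\mathcal P$ and nested closed intervals $J_j$ of positive length, such that $p_j$ is the identity on $J_j$. Start with $p_0=p^\circ$ and $J_0=\mathcal L$.

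Under $p_j$, the process converges with probability at least $1-\delta$. Choose $J_{j+1}\subseteq J_j$, of length at most $2^{-j}$, that contains the limit with probability at most $2^{-j}$. Then there are $d_j>0$ and a time $t_j\ge e^{(j+1)/d_j}$, larger than all earlier ones, with
$$\mathbb P_{p_j}\big(\operatorname{dist}(M_{t_j},J_{j+1})\ge d_j\big)\ge1-\delta-2^{2-j}.$$

Let $\phi_j$ be smooth, zero on $J_{j+1}$, negative to its left and positive to its right. Scale it so that
$$\|\phi_j\|_{C^{j+2}}\le2^{-j-1}\beta,\qquad\|\phi_j\|_\infty\le2^{-j}/t_j.$$
Put $p_{j+1}=p_j+\phi_j$.

The limit $p=\lim_jp_j$ belongs to $\mathcal P$. Let $\mu$ be the unique point of $\bigcap_jJ_j$. On $[1/4,3/4]$, the drift $F(x)=p(x)-x$ has the sign of $x-\mu$. So $\mu$ is the only equilibrium in $\mathcal L$.

Since $\|p-p_j\|_\infty\le2^{1-j}/t_j$, the coupling gives
$$\mathbb P_p\big(|M_{t_j}-\mu|\ge d_j\big)\ge1-\delta-2^{3-j}.$$
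By Fatou's lemma, these events occur infinitely often with probability at least $1-\delta$. So with probability at least $1-2\delta>0$, they occur infinitely often, the run is limit fair, and $\nu_t=O(1/\log^2t)$. On such a run, $M_t\to\mu$ by Lemma A.2.

Take a large $j$ with $|M_{t_j}-\mu|\ge d_j$. Let $u$ be the first later time with $|M_u-\mu|\le d_j/2$. Steps are smaller than $d_j$, so $M_t$ stays on one side of $\mu$ during $[t_j,u)$. The drift points away from $\mu$ throughout this period. With $\xi_t=X_t-p(M_{t-1})$,
$$M_t-M_{t-1}=\frac{F(M_{t-1})+\xi_t+(Z_t-X_t)}t,$$
and therefore
$$\frac{d_j}2\le\Big|\sum_{t_j<t\le u}\frac{\xi_t}t\Big|+\sum_{t>t_j}\frac{Y_t}t.$$

The first term is a.s. $O(t_j^{-1/3})$, by the maximal Azuma inequality and Borel–Cantelli. By summation by parts, the second is at most $\sum_{t>t_j}\nu_t/(t+1)=O(1/\log t_j)$. Both are $o(d_j)$, because $1/\log t_j\le d_j/(j+1)$. This is a contradiction. ∎
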